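# Learning to Control Unbounded Systems without a Stabilizing Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for reinforcement learning in unbounded state spaces, such as those of queueing networks, rely on a simulator or on policies known in advance to stabilize the system. We show that neither is needed when the system has a finite *local diameter* $D$, a notion adapted from the analysis of UCRL3 (Bourel et al., 2020), and is driven by finitely many unknown distributions. We present UCRL-Home, which alternates optimistic control with a procedure that steers the system back to its initial state one edge at a time. It knows neither $D$ nor the horizon $T$. Along a single trajectory, its regret against the optimal average cost is $\widetilde O(D^{13/4}\sqrt{LT})$, where $L$ is the total local effective support, plus a term polynomial in the problem parameters and in $\log T$. A lower bound shows that the leading term is optimal up to logarithmic factors, including the exponent $13/4$. The result covers every open multiclass queueing network with loads below one, with unknown arrival rates, service rates and routing.

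## 1. Introduction

We study Reinforcement Learning (RL) in a Markov Decision Process (MDP) with countably many states and unbounded costs. The learner follows one trajectory and has no simulator or reset. Formally, the state space $\mathcal S$ is the vertex set of a connected, locally finite graph with a root $o$. We write $s\sim s'$ for adjacent states, and call the graph distance $|s|$ from $o$ to $s$ the *size* of $s$.

Each state has finitely many actions, and each state-action pair has a *type* $z(s,a)\in\{1,\dots,n\}$. Each type $z$ has a distribution $p_z$ over $m$ *events*. The learner starts at $s_1=o$. At time $t$ she chooses $a_t$, pays $c_t=c(s_t,a_t)$, observes an event $e_t$ drawn from $p_{z(s_t,a_t)}$, and moves to $s_{t+1}=F(s_t,a_t,e_t)$. The state $F(s,a,e)$ is always $s$ or a neighbor of $s$, and for some constant $b\ge1$,
$$|s|\le c(s,a)\le b(1+|s|).$$
The graph and the maps $z,F,c$ are known, whereas the distributions $p_z$ are *unknown*. In a queueing network, $|s|$ is the number of jobs, the events are arrivals and service completions, and $c$ is a holding cost.

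Performance is measured by the regret
$$\mathfrak R(T):=\sum_{t=1}^Tc_t-Tg^\star,\qquad g^\star:=\inf_\pi\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t=1}^Tc_t,$$
where the infimum is over all policies.

A policy that is optimal for a slightly wrong model may drive the state to infinity. Earlier general results exclude this by assumption. Shah et al. (2020) query a simulator before acting, and Liu et al. (2022) apply a known stabilizing policy outside a bounded region. Adler & Subramanian (2023) prove a Bayesian regret bound of order $\sqrt T$ when every candidate policy stabilizes every candidate model, and leave the case of non-stabilizing policies for future work. This raises the question of whether a learner can stabilize an unknown system from scratch while keeping a $\sqrt T$ regret against the optimal policy. We answer positively for the systems above when their local diameter is finite, and we determine the optimal rate.

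| Reference | Requirement | Guarantee |
|---|---|---|
| Shah et al. (2020) | Simulator | Stability |
| Liu et al. (2022) | Known stabilizing policy | Near-optimal long-run cost |
| Adler & Subramanian (2023) | All candidate policies stabilize | Bayesian regret $\widetilde O(\sqrt T)$ |
| UCRL-Home (**this paper**) | Finitely many types, $D<\infty$ | Regret $\widetilde O(D^{13/4}\sqrt{LT})$ |
| Lower bound (**this paper**) | Same | Regret $\Omega(D^{13/4}\sqrt{LT})$ |

*Table 1. Guarantees for RL in unbounded state spaces (leading terms only).*

**Contributions.** Our starting point is an observation of Bourel et al. (2020): an optimistic value function varies little between states that are quickly reachable from one another, however large the global diameter is. In an unbounded system the global diameter is infinite, but its local counterpart is often finite. We use the following version of their notion.

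**Definition 1 (Local diameter).** Let $\tau(s,s')$ be the infimum over policies of the expected time to reach $s'$ from $s$. The local diameter is $D:=\sup_{s\sim s'}\tau(s,s')$.

We assume $1\le D<\infty$ throughout. Thus every move can be undone in bounded expected time, by a policy that the learner does not know.

We introduce UCRL-Home, whose only tuning input is a confidence level, and bound its regret and the size of its state uniformly in time (Theorem 1). We prove a matching lower bound (Theorem 2). We also show that open multiclass queueing networks with loads below one have $D<\infty$ (Proposition 1), and that learning can be impossible when transition distributions are not shared across states (Proposition 2). To our knowledge, this gives the first $\widetilde O(\sqrt T)$ regret bound against the optimal policy that holds for all such networks without a stabilizing policy.

**Related work.** The closest work is that of Adler & Subramanian (2023). Their analysis does not use types, so their assumptions and ours are not nested. Anselmi et al. (2022) remove the dependence on the diameter for a finite birth and death process. Other studies of unknown queues compete with a fixed priority rule (Krishnasamy et al., 2018), or bound queue lengths under variants of MaxWeight (Yang et al., 2023; Freund et al., 2023).

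For linear systems, $\sqrt T$ regret is achievable (Abbasi-Yadkori & Szepesvári, 2011), but starting without a stabilizing controller can cost an amount exponential in the dimension (Chen & Hazan, 2021). Our additive term is polynomial in $n$, $m$ and $D$. Sharing transition distributions through types goes back to relocatable action models (Leffler et al., 2007) and colored MDPs (Ortner et al., 2012).

**Notations.** We write $x\vee y$ for the maximum of $x$ and $y$, and set $\rho(s):=|s|+D^2$. For a distribution $q$ on events, let $qh(s,a):=\sum_eq(e)h(F(s,a,e))$. We write $Ph(s,a)$ when $q=p_{z(s,a)}$.

Let $N_t(z)$ count the plays of type $z$ before time $t$, and let $N_t(z,e)$ count those that produced $e$. We set $N_t^+(z):=1\vee N_t(z)$. The empirical distribution is $\widehat p_{t,z}$, chosen arbitrarily if $N_t(z)=0$. Following Bourel et al. (2020), the *local effective support* of type $z$ is
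$$L_z:=\Big(\sum_e\sqrt{p_z(e)(1-p_z(e))}\Big)^2\le m,$$
and we put $L:=1\vee\sum_zL_z$. Finally, $\ell_t:=\log(16nmt^2/\delta)\ge2$. The letter $C$ denotes a constant that depends only on $b$ and may change from line to line.

## 2. Background: The UCRL3 Algorithm

UCRL3 refines UCRL2 (Jaksch et al., 2010) in finite MDPs. It maintains a time-uniform confidence interval for each transition probability. Its planning step chooses a support adaptively, by evaluating measures of mass at most one on candidate supports. The leading term of its regret is
$$\widetilde O\Big(\Big[D_{\rm glob}+\sqrt{\textstyle\sum_{s,a}(D_s^2L_{s,a}\vee1)}\Big]\sqrt T\Big).$$
Here $D_{\rm glob}$ is the global diameter and $D_s$ is the largest hitting time between two successors of $s$. In our setting $D_s\le2D$.

Types reduce the sum to finitely many terms, but three obstacles remain. The global diameter is infinite. The cost of a local error grows with $|s|$, so a regret bound requires a proof of stability. Finally, the value function that certifies stability changes at every policy update. Comparing successive value functions loses a multiplicative factor each time, which leads to bounds exponential in $n$.

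## 3. The UCRL-Home Algorithm

UCRL-Home rests on two ideas.

(i) It plans optimistically in an MDP with an extra fictitious action, which moves to the best state at a price $\Lambda$. Planning then involves finitely many states. The local diameter bounds the increments of the resulting value function, which makes its square root a Lyapunov function for the *true* system.

(ii) It returns to the root before each policy update, so that successive value functions are never compared. The return is split into single edges. Each edge is a short task by Definition 1, so a failure causes little damage.

### 3.1. Confidence Bounds

With $\zeta=\ell_t/N_t^+(z)$, we define the entry-wise Bernstein set
$$\mathcal C_t(z):=\Big\{\text{distributions }q:\ \forall e,\ |\widehat p_{t,z}(e)-q(e)|\le\sqrt{2q(e)(1-q(e))\zeta}+\zeta\Big\}.$$
We call time $t$ *valid* if $p_z\in\mathcal C_t(z)$ for all $z$.

**Lemma 1 (Entry-wise confidence bounds).** With probability at least $1-\delta/4$, all times are valid. At a valid time $t$:

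1. Every $q\in\mathcal C_t(z)$ satisfies $\|q-p_z\|_1\le6\sqrt{L_z\zeta}+6m\zeta$.
2. If $W\ge1$ and $N_t(z,e)\ge16W^2\ell_t$, then $|\log(p_z(e)/\widehat p_{t,z}(e))|\le1/W$.

### 3.2. Capped Optimistic Planning

Given a time $t$ and a cap $\Lambda\ge1$, let $\gamma=1-1/(\Lambda t)$. Let $V$ be the bounded solution of
$$V(s)=\min\Big\{\Lambda+\gamma\inf V,\ \ \min_a\min_{q\in\mathcal C_t(z(s,a))}\big[c(s,a)+\gamma\,qV(s,a)\big]\Big\}.$$
It exists and is unique because the right-hand side is a $\gamma$-contraction. Such caps originate in SCAL (Fruit et al., 2018); see Zamir et al. (2026) for their use with discounting.

We call $s$ *active* if the second term is strictly smaller than the first. Active states have $|s|<\Lambda$, so $V$ is constant outside a finite set and attains its infimum. With $h:=V-\min V$ and $g:=(1-\gamma)\min V$, the equation becomes
$$g+h(s)=\min\Big\{\Lambda,\ \min_{a,q}\big[c(s,a)+\gamma\,qh(s,a)\big]\Big\}.\tag{1}$$
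In particular $g\ge0$ and $0\le h\le\Lambda-g$, and $s$ is active exactly when $h(s)<\Lambda-g$. At an active state, the *optimistic policy* plays a minimizing action in (1).

**Lemma 2 (Local regularity).** For a plan computed at a valid time:

1. $g\le g^\star\le2bD^2$.
2. $|h(s')-h(s)|\le3bD\rho(s)$ whenever $s\sim s'$.
3. If some state is active, then $h(s)\le CD\rho(s)^2$ for all $s$.
4. $\rho(s)^2\le C(h(s)+D^4)$ for all active $s$.

### 3.3. Support-Adaptive Homing

To cross an edge, the learner keeps only the events that she has seen often. She minimizes the weight of the trajectories that consist of such events and miss the target. The weights have mass at most one, as in the support-restricted optimization of UCRL3. Discarding the other events is optimistic in the manner of R-max (Brafman & Tennenholtz, 2002).

> **Algorithm 1: HOME.** The attempt length $W$ is retained between calls. While $s_t\ne o$, make the following *attempt*.
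>
> 1. Choose $y\sim s_t$ with $|y|=|s_t|-1$.
> 2. For each $z$, fix the support $E_z=\{e:N_t(z,e)\ge16W^2\ell_t\}$. Let $\check p_z$ equal $\widehat p_{t,z}$ on $E_z$ and zero elsewhere.
> 3. Set $f_i(y)=0$ for all $i$. For $s\ne y$, set $f_0(s)=1$ and $f_i(s)=\min_a\sum_e\check p_{z(s,a)}(e)f_{i-1}(F(s,a,e))$.
> 4. With $i$ of the $W$ steps remaining, play the action attaining $f_i$. Stop on reaching $y$ (*success*), or after $W$ steps without reaching it (*failure*).
> 5. If the attempt failed and all its events belonged to the supports fixed in step 2, double $W$.

**Lemma 3 (Few failed attempts).** Outside an event of probability $\delta/4$, the following holds whenever all times are valid. For every $T$, we have $W\le32D^2\ell_T$ up to time $T$, and at most $CnmD^4\ell_T^3$ attempts fail by time $T$.

> **Algorithm 2: UCRL-Home**, with input $\delta\in(0,1)$. Set $\Lambda=W=1$. For episodes $k=1,2,\dots$:
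>
> 1. Set $t_k=t$ and solve (1), obtaining $g_k$, $h_k$ and the optimistic policy.
> 2. *Optimistic phase.* Follow this policy while the current state is active and the type $z$ about to be played has been played fewer than $N^+_{t_k}(z)$ times in this phase.
> 3. If the current state is inactive, double $\Lambda$.
> 4. *Homing phase.* Play one arbitrary action, so that no episode is empty. Then run HOME.

### 3.4. Regret Bound of UCRL-Home

**Theorem 1 (Regret of UCRL-Home).** With probability at least $1-\delta$, simultaneously for all $T\ge1$,
$$\mathfrak R(T)\le CD^{13/4}\sqrt{LT\ell_T^3}+Cn^3m^2D^{14}\ell_T^9\qquad\text{and}\qquad|s_T|\le CnmD^6\ell_T^4 .$$

The total cost never exceeds $bT^2$. Taking $\delta=1/(2T^2)$ therefore gives the same bound in expectation.

**Theorem 2 (Lower bound).** There is a universal constant $C_0$ with the following property. Let $D,n\ge C_0$ and $T\ge C_0nD^{7/2}$. For every algorithm, there is an instance with $n$ types, $m=2$, $b=16$, $L\le n$ and local diameter at most $D$, on which
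$$\mathbb E\,\mathfrak R(T)\ge D^{13/4}\sqrt{nT}/C_0 .$$

The exponent can be read from Lemma 2. The average cost is at most of order $D^2$, and at that size $h$ can be of order $D^5$. This pays for an excursion to size $D^{5/2}$, where the system can spend a fraction $D^{-1/2}$ of its time. There $h$ varies by $D^{7/2}$ across an edge, so its root mean square increment is $D^{7/2-1/4}$.

**Remark 1.** On the event of Theorem 1, we have $\Lambda\le Cn^2m^2D^7\ell_T^2$ (Appendix C). Hence both planning steps involve only balls of radius polylogarithmic in $T$. On a lattice of fixed dimension, these contain polylogarithmically many states.

## 4. Examples

We first consider a uniformized multiclass queueing network with $Q$ buffers, partitioned among stations. The state is $s\in\mathbb Z_+^Q$. Two states are adjacent if they differ by adding, removing or moving one job, so $|s|=\|s\|_1$. The cost is $\sum_i\beta_is_i$ with $\beta_i\in[1,b]$. An action is a set of nonempty buffers containing at most one buffer per station. Idling is allowed.

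At most one event occurs per step. A job arrives at buffer $i$ with probability $\lambda_i$. A served buffer $i$ completes a job with probability $\mu_i>0$. That job joins buffer $j$ with probability $\Pi_{ij}$, and leaves with the remaining probability. The type of a pair is its action, so $n\le2^Q$ and $m\le(Q+1)^2$.

The network is *open* if $\Pi$ has spectral radius below one. We may assume that every buffer receives traffic, which means that $\nu:=(I-\Pi^\top)^{-1}\lambda$ has positive entries. The *load* of a station is the sum of $\nu_i/\mu_i$ over its buffers.

**Proposition 1 (Queueing networks).** An open network whose loads are all below one has $D<\infty$.

Thus, in every such network, UCRL-Home has regret $O(\sqrt T\log^{3/2}T)$ with probability $1-\delta$, without knowing $\lambda$, $\mu$ or $\Pi$. The constant depends on the network, and both $n$ and $D$ can be exponential in $Q$.

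The second example shows that a finite local diameter is not sufficient by itself.

**Proposition 2 (Sharing is needed).** Suppose that every state-action pair may have its own type. For every algorithm, there is an instance with $D=1$ and $m=4$ such that, with probability at least $1/2$, $\mathfrak R(T)\ge\lfloor T/2\rfloor$ for all $T$.

## 5. Conclusion

We showed that a finite local diameter can replace a known stabilizing policy in systems driven by finitely many unknown distributions. The optimal leading term of the regret is $D^{13/4}\sqrt{LT}$ up to logarithmic factors, and it is attained without knowing $D$. Our additive term is polynomial but large, and we have not tried to optimize it. Bounds that are polynomial in the number of queues remain open.

## A. Concentration Inequalities

Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. We repeatedly use $\sum_{t\ge1}\exp(-\ell_t)\le\delta/(8nm)$. We also need the scalar case of Theorem 1 of Abbasi-Yadkori et al. (2011).

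**Lemma 4 (Method of mixtures).** Let $\sigma_t$ be $\mathcal F_t$-measurable and $\eta_t$ be $\mathcal F_{t+1}$-measurable. Suppose that $\mathbb E[\exp(\lambda\eta_t)|\mathcal F_t]\le\exp(\lambda^2\sigma_t^2/2)$ for all $\lambda\in\mathbb R$. Let $B_T=1+\sum_{t\le T}\sigma_t^2$. With probability at least $1-\delta'$, for all $T$,
$$\sum_{t\le T}\eta_t\le\sqrt{2B_T\log(\sqrt{B_T}/\delta')}.$$

**Proof of Lemma 1.** The successive events of a given type are i.i.d. By Bernstein's inequality, after $N$ samples $p_z(e)$ violates the defining inequality with $\zeta=\ell_N/N$ with probability at most $2\exp(-\ell_N)$. Since $\ell_N\le\ell_t$ for $N\le t$, a union bound over $(z,e,N)$ gives the first claim. When $N_t(z)=0$ the constraint is vacuous.

For item 1, fix $e$. Write $p=p_z(e)$, $q=q(e)$, $x=|p-q|$ and $\sigma=\sqrt{p(1-p)}$. Since $q(1-q)\le\sigma^2+x$,
$$x\le\sqrt{2\zeta}\,(2\sigma+\sqrt x)+2\zeta\le2\sigma\sqrt{2\zeta}+x/2+3\zeta .$$
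Hence $x\le6\sigma\sqrt\zeta+6\zeta$, and we sum over $e$.

For item 2, let $r=p_z(e)/\widehat p_{t,z}(e)$. The hypothesis gives $\zeta\le\widehat p_{t,z}(e)/(16W^2)$, so
$$|1-r|\le\frac{\sqrt{r/8}}{W}+\frac1{16W^2}.$$
This forces $r\le2$, and then $|1-r|\le9/(16W)$. We conclude using $\exp(-u)\le1-9u/16$ and $1+u\le\exp(u)$ for $u\in[0,1]$. ∎

## B. Planning and Homing

**Lemma 5 (Crossing an edge).** We have $g^\star\le2bD^2$. Moreover, for each $y$ there is a deterministic stationary policy $\pi_y$ with the following properties. From any $s\sim y$, it reaches $y$ at an expected total cost of at most $bD(1+|y|+D^2)$. Its hitting time $N$ satisfies $\mathbb P(N>W)\le\exp(-W/(8D^2))$ for all integers $W\ge2D$.

**Proof of Lemma 5.** Let $v=\tau(\cdot,y)$. By the triangle inequality for $\tau$, the function $v$ is finite and changes by at most $D$ across an edge. It dominates the graph distance to $y$, so $|x|\le|y|+v(x)$ for all $x$. It satisfies the optimality equation $v(x)=1+\min_aPv(x,a)$ for $x\neq y$ (Puterman, 1994, Chapter 7). Let $\pi_y$ attain this minimum, and be arbitrary at $y$. Expanding the square gives, for all $x$ including $y$,
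$$P(v^2)(x,\pi_y(x))\le v(x)^2-2v(x)+D^2.\tag{2}$$

Take $y=o$ and sum (2) along the trajectory. This gives $\frac1T\sum_{t\le T}\mathbb Ev(s_t)\le D^2/2$, so $g^\star\le b(1+D^2/2)\le2bD^2$.

Now let $x_0=s,x_1,\dots$ be the trajectory of $\pi_y$ from $s\sim y$. The process $v(x_{\min(i,N)})+\min(i,N)$ is a nonnegative martingale, so $\mathbb EN\le v(s)\le D$. Summing (2) up to $N$ gives $\mathbb E\sum_{i<N}v(x_i)\le(D^2+D^3)/2\le D^3$. The cost bound follows because step $i$ costs at most $b(1+|y|+v(x_i))$.

The increments of the martingale lie in an interval of length $2D$. On $\{N>W\}$ it has risen by at least $W-D\ge W/2$ at time $W$. The Azuma–Hoeffding inequality gives the tail bound. ∎

**Proof of Lemma 2.** Since $p_z\in\mathcal C_t(z)$ and $h\ge0$, equation (1) gives
$$g+h(s)\le c(s,a)+Ph(s,a)\qquad\text{for all }(s,a).\tag{3}$$

*Item 1.* Summing (3) shows that every policy has expected $T$-step cost at least $Tg-\Lambda$. Hence $g\le g^\star$, and Lemma 5 bounds $g^\star$.

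*Item 2.* We use the local diameter argument of Bourel et al. (2020), with hitting costs in place of hitting times as in Dai & Walter (2019). Sum (3) along $\pi_y$ until $y$ is reached. Since $g\ge0$ and $h$ is bounded, we get $h(s)-h(y)\le bD(1+|y|+D^2)$ for $s\sim y$. We apply this in both directions and use $2+|s|+D^2\le3\rho(s)$.

*Item 3.* Choose $s_0$ with $h(s_0)=0$. If some state is active then so is $s_0$, and (1) gives $|s_0|\le g\le2bD^2$. Summing item 2 along shortest paths from $s$ to $o$ and from $o$ to $s_0$ yields
$$h(s)\le3bD\big(|s|\rho(s)+|s_0|\rho(s_0)\big)\le CD\rho(s)^2.$$

*Item 4.* Let $\varphi(r)=\inf\{h(s):|s|\ge r\}$. We have $(1-\gamma)h\le1$, and a transition lowers the size by at most one. So (1) gives
$$\varphi(r)\ge\min\{\Lambda-g,\ \varphi(r-1)+r-g-1\}.$$
By induction, $\varphi(r)\ge\min\{\Lambda-g,\sum_{j=1}^r(j-g-1)_+\}$. An active state has $h(s)<\Lambda-g$, and therefore $h(s)\ge(|s|-g-1)_+^2/2$. The claim follows from item 1. ∎

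**Proof of Lemma 3.** Consider an attempt that starts at a valid time $t$. We compare trajectory probabilities multiplicatively, a device also used by Li et al. (2021). For a deterministic policy, call a sequence of $W$ events *bad* if the resulting trajectory misses $y$ and uses only the supports $E_z$.

By Lemma 1, the true probability of a bad sequence and its $\check p$-weight are within a factor $\exp(1)$ of each other. The policy of HOME minimizes the total $\check p$-weight of bad sequences. Comparing it with $\pi_y$, we find that for $W\ge16D^2\ell_t$,
$$\mathbb P(\text{the attempt doubles }W\mid\mathcal F_t)\le\exp(2)\exp\Big(-\frac W{8D^2}\Big)\le\exp(-\ell_t).$$
At most one attempt starts at each time. So, outside an event of probability $\delta/4$, no such doubling ever occurs. Then $W\le\overline W:=32D^2\ell_T$ up to time $T$.

At most $\log_2\overline W$ failures double $W$. Each other failure increases some count $N(z,e)$ that was below $16\overline W^2\ell_T$ at the start of the attempt. There are at most $nm\lceil16\overline W^2\ell_T\rceil$ such failures. ∎

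## C. Regret Analysis of UCRL-Home: Proof of Theorem 1

Fix $T$ and write $\ell=\ell_T$. Let $\mathcal O$ be the set of steps $t\le T$ that belong to optimistic phases. For such a step in episode $k$, write $z_t$ for its type, $q_t$ for the minimizing distribution in (1), $\rho_t=\rho(s_t)$ and $n_t=N^+_{t_k}(z_t)$. The stopping rule ensures that
$$\text{if step }t\in\mathcal O\text{ is the }i\text{-th play of its type, then }i\le2n_t.\tag{4}$$

**Lemma 6 (Stability of optimistic phases).** Outside an event of probability $\delta/4$, the following holds whenever all times are valid. For every $T$, all $t\in\mathcal O$ satisfy $\rho_t\le\overline R:=CnmD^3\ell$. All but $CnmD^5\ell^2$ of them satisfy $\rho_t\le R:=CD^{5/2}\ell$.

**Proof of Theorem 1.** We work on the events of Lemmas 1, 3 and 6, and on one more event defined below. Together they have probability at least $1-\delta$, and none of them depends on $T$.

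*Number of episodes.* Suppose that an optimistic phase ends at an inactive state $s$. If no state is active, then $\Lambda=g\le2bD^2$. Otherwise $\Lambda=g+h(s)\le CD\overline R^2$, by Lemmas 2 and 6. Hence $\Lambda\le Cn^2m^2D^7\ell^2$ throughout, and $\Lambda$ is doubled at most $CD\ell$ times. Every other completed optimistic phase doubles the count of some type or raises it from zero. The number of episodes is therefore $K\le CnD\ell$.

*Regret of homing phases.* Let $\Phi\le CnmD^4\ell^3$ be the number of failed attempts, and recall that $\overline W=32D^2\ell$. Each call to HOME starts at size at most $\overline R+2$. A success lowers the size by one, and a failure raises it by at most $\overline W$. So the size never exceeds
$$\overline R+2+(\Phi+1)\overline W\le CnmD^6\ell^4,$$
which proves the second claim of the theorem.

For the same reason there are at most $K(\overline R+2)+\Phi\overline W$ successes. Homing phases thus last at most $Cn^2mD^8\ell^5$ steps in total, and cost at most $Cn^3m^2D^{14}\ell^9$.

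*Regret of optimistic phases.* Let $X=\sum_{t\in\mathcal O}(c_t-g^\star)$. We use (1), together with $g_k\le g^\star$ and $(1-\gamma)h_k\le1/t_k$. Omitting the argument $(s_t,a_t)$,
$$c_t-g^\star\le\big[h_k(s_t)-h_k(s_{t+1})\big]+\frac1{t_k}+\big[h_k(s_{t+1})-Ph_k\big]+\big[Ph_k-q_th_k\big].\tag{5}$$
Each phase starts at $o$ and lasts at most $t_k+n$ steps. Over one phase, the first two terms sum to at most $h_k(o)+n+1\le C(D^5+n)$.

Let $\omega_t=3bD\rho_t$ and $\Omega=\sum_{t\in\mathcal O}\omega_t^2$. When $t_k$ is valid, the third term of (5) is conditionally centered and lies in an interval of length $2\omega_t$. It is therefore $\omega_t$-sub-Gaussian. Set it to zero at all other steps, divide it by $3bD^3$, and apply Lemma 4 with $\delta'=\delta/4$. This defines the fourth event. Since $\omega_t/(3bD^3)\le t$, the third terms sum to at most $C\sqrt{(\Omega+D^6)\ell}$.

By Lemma 2, the last term of (5) is at most $\omega_t\|p_{z_t}-q_t\|_1$. By (4), the sum of $1/n_t$ over the steps of any one type is at most $C\ell$. Lemma 1 and the Cauchy–Schwarz inequality now give
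$$\sum_{t\in\mathcal O}\omega_t\Big(6\sqrt{\frac{L_{z_t}\ell}{n_t}}+\frac{6m\ell}{n_t}\Big)\le C\ell\sqrt{L\Omega}+CD\overline Rnm\ell^2 .$$
Collecting the terms,
$$X\le C\ell\sqrt{L\Omega}+Cn^2m^2D^6\ell^3.\tag{6}$$

*Closing the bound.* Since $\rho_t\le c_t+D^2$ and $g^\star\le2bD^2$, we have $\sum_{t\in\mathcal O}\rho_t\le X+CD^2T$. By Lemma 6,
$$\Omega\le CD^2R\,(X_++D^2T)+Cn^3m^3D^{13}\ell^4 .$$
Substituting this into (6) and using $L\le nm$,
$$X\le CD^{13/4}\sqrt{LT\ell^3}+C\sqrt{nmD^{9/2}\ell^3X_+}+Cn^2m^2D^7\ell^3.$$
The middle term is at most $X_+/2+CnmD^{9/2}\ell^3$. Rearranging and adding the cost of homing completes the proof. ∎

**Proof of Lemma 6.** We use an exponential drift argument in the style of Hajek (1982). For an optimistic step $t$ of an episode $k$ with $t_k$ valid, define
$$U_t=\sqrt{h_k(s_t)+D^4},\qquad U_t'=\sqrt{h_k(s_{t+1})+D^4},\qquad x_t=\rho_t/U_t .$$
By Lemma 2, there are $\kappa_1,\kappa_2>0$ depending only on $b$ such that
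$$\kappa_1/\sqrt D\le x_t\le\kappa_2,\qquad|U_t'-U_t|\le3bDx_t.\tag{7}$$

Call the step *high* if $\rho_t\ge16bD^2$, and *rough* if $\|p_{z_t}-q_t\|_1>1/(6bD)$. By Lemma 1, a rough step has $n_t\le CmD^2\ell$. By (4), at most $J:=CnmD^2\ell$ steps up to time $T$ are rough.

At a step that is high and not rough, equation (1) and Lemma 2 give
$$Ph_k(s_t,a_t)-h_k(s_t)\le g_k+1-|s_t|+\rho_t/2\le4bD^2-\rho_t/2\le-\rho_t/4.$$
By concavity of the square root, $\mathbb E[U_t'-U_t|\mathcal F_t]\le-x_t/8$. At such steps put $\xi_t=U_t'-U_t+\kappa_1/(16\sqrt D)$, and put $\xi_t=0$ at all other times. At such steps $\mathbb E[\xi_t|\mathcal F_t]\le-x_t/16$ and $|\xi_t|\le4bDx_t$.

Let $\theta=1/(256b^2\kappa_2D^2)$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E[\exp(\theta\xi_t)|\mathcal F_t]\le1$. Apply the maximal inequality for nonnegative supermartingales from each starting time $u$, and take a union bound. Outside an event of probability $\delta/4$,
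$$\sum_{i=u}^t\xi_i\le\ell_u/\theta\qquad\text{for all }u\le t.\tag{8}$$

An *excursion* is a maximal run of high steps within one optimistic phase, truncated at $T$. Every phase starts at $o$, which is not high. So the first step $u$ of an excursion has $\rho_u\le16bD^2+1$, and $U_u\le CD^{5/2}$ by (7). Suppose that the excursion contains $j$ rough steps. By (7) and (8), each of its steps $t$ satisfies
$$U_t'+\frac{\kappa_1(t-u+1)}{16\sqrt D}\le C\big(D^{5/2}\ell+Dj\big).$$
Since $\rho_t\le\kappa_2U_t$, it follows that $\rho_t\le C(D^{5/2}\ell+Dj)$ throughout the excursion. This is at most $\overline R$, and at most $R$ when $j=0$. Steps that are not high also have $\rho_t\le R$.

The same display bounds the length of an excursion with $j\ge1$ by $CD^3\ell j$. These excursions have total length at most $CD^3\ell J\le CnmD^5\ell^2$. ∎

## D. Proof of Theorem 2

Fix an integer $d\ge2$, and let $\Delta=d^2$, $Z=d^3$, $M=d^4$ and $Y=d^5$. We build a base instance together with a function $h$, such that with $g=8M$ every *gap*
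$$c(s,a)+Ph(s,a)-h(s)-g$$
is nonnegative. We then perturb one type. Constants in this section are universal.

### D.1. Construction

**The grid.** Take the states $(x,y)\in\{0,\dots,2M\}\times\{0,\dots,M\}$, adjacent when they are at $\ell_\infty$-distance one. The root is $(0,0)$, so $|(x,y)|=x\vee y$. Set $h(x,y)=8\Delta^3x$. An action changes $y$ by a chosen amount in $\{-1,0,1\}$, staying in the grid, and applies one of the following moves to $x$.

| Move | Available when | Change in $x$ | Cost | Gap |
|---|---|---|---|---|
| creep | $x<2M$ | $+1$ w.p. $1/\Delta$, else $0$ | $x\vee y$ | $x\vee y$ |
| walk | $0<x<2M$ | $\pm1$ w.p. $(1\pm1/\Delta)/2$ | $x\vee y$ | $x\vee y$ |
| down | $x>0$ and $x\vee y\ge M$ | $-1$ w.p. $1/\Delta$, else $0$ | $16M$ | $0$ |
| charge | $M\le x<2M$ | $+1$ w.p. $1/(2\Delta)$, else $0$ | $4M$ | $0$ |

**The loop.** Join $v_0=(2M,0)$ to $v_{2Y+Z}=(M,0)$ by a path of new states $v_i$. Sizes in the grid are unchanged, and
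$$|v_i|=\min\{2M+i,\ M+2Y+Z-i\}\in[M,2Y].$$
The *top* consists of the indices $Y\le i<Y+Z$, where $|v_i|\ge Y$.

For each of the $2Y$ indices $i<2Y+Z$ outside the top, a *forward* action leads from $v_i$ to $v_{i+1}$ at cost $|v_i|+g$. We set $h(v_i)-h(v_{i+1})=|v_i|$ there. These drops sum to some $\Sigma\le4Y^2$.

On the top we set $h(v_i)-h(v_{i+1})=\Delta A$, where $A:=(8Y^2-\Sigma)/Y\in[4Y,8Y]$. The total drop is then $8Y^2=h(2M,0)-h(M,0)$, so $h$ is well defined and $0\le h\le16Y^2$. The top has two kinds of actions, both of cost $g+A$:

- A *slow* action moves forward with probability $1/\Delta$ and otherwise stays.
- For $i>Y$, each of $n'=n-4$ *test* actions moves forward with probability $(1+1/\Delta)/2$ and otherwise backward.

Forward, slow and test actions have gap zero. Finally, each $v_i$ with $i\ge1$ has an action leading to $v_{i-1}$ at cost $|v_i|+g$, whose gap is positive.

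All costs lie in $[|s|,16|s|]$, and each action has at most two outcomes. Each test action has its own type, shared along the top. The other actions need four types, with success probabilities $1$, $1/\Delta$, $1/(2\Delta)$ and $(1+1/\Delta)/2$. With two events $L_z\le1$, so $L\le n$.

For $j\le n'$, *instance $j$* is obtained by raising the forward probability of test $j$ by $\varepsilon\le1/(2\Delta)$. Gaps always refer to the base instance, which we index by $0$.

### D.2. The Local Diameter Is $O(\Delta)$

An edge of the loop can be crossed in either direction in expected time at most $\Delta$, without using tests. Creeping raises $x$ by one in expected time $\Delta$. A change of $y$ takes one step and disturbs $x$ by at most one. It thus suffices to move from $(x_0+1,y_0)$ to $(x_0,y_0)$ in expected time $O(\Delta)$. If $x_0+1\ge M$, the down move does this.

Otherwise let $r=x-x_0$, and walk with $y$ fixed until $r=0$ or $r\ge2\Delta$. Let $\kappa=(\Delta-1)/(\Delta+1)$, so that $\exp(-3)\le\kappa^\Delta\le\exp(-2)$. By the gambler's ruin formula, the walk from $r$ fails to reach $0$ with probability
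$$\psi(r)=\frac{1-\kappa^{\min(r,2\Delta)}}{1-\kappa^{2\Delta}}.$$
By Wald's identity its expected duration is at most $2\Delta^2\psi(r)$. From $r=1$, it therefore lasts at most $6\Delta$ steps on average and fails with probability at most $3/\Delta$.

After a failure, repeat the following round until the target is reached:

1. Raise $y$ to $M$ while creeping, using the down move if $x=2M$.
2. Move down until $r=0$.
3. Lower $y$ to $y_0$ while creeping.
4. Walk as above.

Steps 1 and 3 take at most $M$ steps each, and each raises $r$ by at most $\Delta$ on average. The cycles between successive completions of step 2 are i.i.d. and have expected length $O(\Delta^2)$. The first completion also takes expected time $O(\Delta^2)$.

Since $\psi$ is concave and nondecreasing, step 4 fails with probability at most $\psi(\Delta)\le1/(1+\exp(-3))$. The expected time after the first failure is thus $O(\Delta^2)$. The total is $6\Delta+(3/\Delta)\,O(\Delta^2)=O(\Delta)$.

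### D.3. The Regret

Write $B=2\varepsilon\Delta A$. Let $G$ be the sum of the gaps up to time $T$, and let $N_j$ count the plays of test $j$. In instance $j$,
$$\sum_{t\le T}c_t=Tg+G-BN_j+H_T-h(s_{T+1}),\tag{9}$$
where $H_T=\sum_{t\le T}\big(h(s_{t+1})-\mathbb E_j[h(s_{t+1})|\mathcal F_t]\big)$. The two outcomes of any action differ in $h$ by at most $2\Delta A$, so $\mathbb E_j|H_T|\le\Delta A\sqrt T$.

*The optimal cost.* Consider the policy that reaches $(M,0)$ and then cycles. It charges to $(2M,0)$ and goes round the loop, using the slow action at $v_Y$ and test $j$ on the rest of the top. All its gaps in a cycle vanish. A cycle has expected length at most $2\Delta M+3Y\le5d^6$.

After a move from $v_Y$ to $v_{Y+1}$, the policy falls back to $v_Y$ with probability at most $\kappa$. So it makes at most $(\Delta+1)/2\le Z/2$ such moves per cycle on average. The tests have drift at most $2/\Delta$ and supply the remaining displacement. Their expected number per cycle is therefore at least $Z\Delta/4=d^5/4$. By the renewal-reward theorem, the optimal average cost of instance $j$ satisfies
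$$g_j^\star\le g-B/(20d).\tag{10}$$

*Limiting the number of tests.* Let $N$ be the total number of tests. Each costs at least $A$, so (9) gives $AN\le Tg+G+|H_T|$. Put $\overline N=\lceil2T/d\rceil$, which lies between $Tg/A$ and $3T/d$ when $T\ge d$. Let $N_j'$ count the plays of test $j$ among the first $\overline N$ tests made by time $T$. Then
$$N_j\le N_j'+(G+|H_T|)/A.$$
Since $B\le A$ and $G\geq 0$, equations (9) and (10) yield
$$\mathbb E_j\mathfrak R(T)\ge B\Big(\frac T{20d}-\mathbb E_jN_j'-\Delta\sqrt T\Big)-16Y^2.\tag{11}$$

*Change of measure.* We follow Auer et al. (2002). Stop the history after the $\overline N$-th test or at time $T$. The Kullback–Leibler divergence of its law in instance $0$ from its law in instance $j$ is at most $6\varepsilon^2\mathbb E_0N_j'$. Pinsker's inequality gives
$$\mathbb E_jN_j'\le\mathbb E_0N_j'+\overline N\varepsilon\sqrt{3\mathbb E_0N_j'}.$$
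Take $n'\ge240$ and $\varepsilon=\frac1{720}\sqrt{dn'/T}$. Averaging over $j$ and using $\sum_jN_j'\le\overline N$,
$$\frac1{n'}\sum_j\mathbb E_jN_j'\le\frac{3T}d\Big(\frac1{n'}+3\varepsilon\sqrt{\frac T{dn'}}\Big)\le\frac T{40d}.$$

Let $T\ge Cnd^7$ with $C$ large enough. Then $\varepsilon\le1/(2\Delta)$ and $\Delta\sqrt T\le T/(80d)$. By (11), some $j$ satisfies
$$\mathbb E_j\mathfrak R(T)\ge\frac{d^{13/2}\sqrt{n'T}}{7200}-16d^{10}\ge\frac{\Delta^{13/4}\sqrt{n'T}}{14400}.$$
By Section D.2, the local diameter is at most $C_1d^2$ for a universal $C_1$. Choosing $d=\lfloor\sqrt{D/C_1}\rfloor$ proves the theorem. ∎

## E. Proofs for the Examples

**Proof of Proposition 1.** Fix a target state $y$. The constants below depend on the network but not on $y$. Let $w=(I-\Pi^\top)^{-1}(s-y)$. If each buffer $i$ is served with probability $u_i$, then $w_i$ has bounded increments and drift $\nu_i-\mu_iu_i$.

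Let $\alpha=(I-\Pi^\top)^{-1}\mathbf 1$, whose entries are at least one. Then $\Pi^\top\alpha=\alpha-\mathbf 1\le\theta\alpha$ for some $\theta\in(0,1)$. Put $r=\max_i|w_i|/\alpha_i$. If buffer $i$ is empty, then
$$w_i=-y_i+(\Pi^\top w)_i\le\theta\alpha_ir.\tag{12}$$

Choose $\eta\in(0,\min_i\nu_i]$ such that $\sum_i(\nu_i+\eta)/\mu_i\le1$ at each station. Use the randomized policy with $u_i=(\nu_i+\eta)/\mu_i$ if $w_i>0$ and buffer $i$ is nonempty, and $u_i=0$ otherwise. Choose an even $k\ge2$ with $\theta^{k-1}\sum_i\nu_i\le\eta/2$, and define
$$\Psi(s)=\sum_i\alpha_i(w_i/\alpha_i)^k.$$
Its drift is
$$k\sum_i(w_i/\alpha_i)^{k-1}(\nu_i-\mu_iu_i)+O(1+r^{k-2}).$$

By (12), an empty buffer with $w_i>0$ contributes at most $\nu_i(\theta r)^{k-1}$ to the sum, and cannot attain the maximum defining $r$. Every other buffer contributes at most $-\eta|w_i/\alpha_i|^{k-1}$. The sum is therefore at most $-\eta r^{k-1}/2$. So the drift of $\Psi$ is at most $-1$ outside some ball $\{\|s-y\|_1\le r_0\}$, and this ball is reached in expected time at most $\Psi(s)$.

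From the ball, $y$ can be reached by a prescribed sequence of at most $Qr_0$ events. Route each surplus job to the exit, which is possible because the network is open. Admit each missing job and route it to its buffer, which is possible because $\nu>0$. This sequence has probability bounded away from zero. If it fails, the state remains within a bounded distance of $y$, where $\Psi$ is bounded, and we start again. Hence $\tau(s,y)$ is bounded uniformly over $s\sim y$. ∎

**Proof of Proposition 2.** Take the infinite rooted tree in which each vertex has three children, with cost $c(s,a)=|s|$. Events $1,2,3$ lead to the children. Event $0$ leads to the parent, or leaves the root in place. Each state has four actions, which produce the four events deterministically according to an unknown permutation. Then $D=1$ and $g^\star=0$.

Draw the permutations independently and uniformly. The trajectory has the same law if each state holds an independent uniform ordering of the events, and the $i$-th distinct action tried there receives the $i$-th event. Call a child *early* if its event precedes event $0$ in its parent's ordering. The early descendants of $o$ form a Galton–Watson tree with offspring uniform on $\{0,1,2,3\}$. This tree is infinite with probability $2-\sqrt2>1/2$.

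Event $0$ can occur at a state only after it has occurred at each of its early children, and hence at all its early descendants. When the tree is infinite, event $0$ therefore never occurs at $o$. The learner is then never at $o$ twice in a row, so $\mathfrak R(T)\ge\lfloor T/2\rfloor$ for all $T$. By averaging, this has probability at least $1/2$ for some fixed choice of the permutations. ∎
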